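# Exact Replay: Limits of Virtual Compensation for Mitigating Dual Drift under Irregular Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCVC corrects a stale dual variable by multiplying the client's latest update by a function of its silence. We determine how far such compensation can go when the losses are smooth and strongly convex with condition number $\kappa$, local problems are solved exactly, and silences are bounded but otherwise arbitrary.

We first study the lazy-dual scheme behind FedCVC, in which all clients train and each refreshes its dual at least once every $m\ge2$ rounds. Every linear rule with positive total weights diverges on two quadratics in the plane, unless it replays all missed updates with one common weight. Replay with weight $1/m$ converges for every penalty. For $\kappa\ge8m$ its best linear rate is $1-\Theta(1/\sqrt{m\kappa})$, and no rule improves this order. Every fixed rule other than replay is limited to $1-O(1/\kappa)$, however the penalty is tuned.

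With $M$ of $N$ clients active and $N/M\ge4$ an integer, FedCVC can diverge for every positive silence multiplier, under a round robin in which two neighbouring cohorts occasionally swap places. A Douglas–Rachford variant that averages the missed server models converges for every penalty with the same communication. Our lower bounds do not cover independent uniform sampling.

## 1. Introduction

In federated primal-dual learning, an absent client misses dual updates while the server model keeps moving. FedCVC [1] replaces the missed updates by a multiple of the next one: a client that returns after $R$ rounds multiplies its dual step by $1+\beta R$. The design rests on an approximation [1, Sec. 10.2] and on an experiment called the $m\sim n$ operation [1, Sec. 8.5]. In that experiment, duals are frozen for $m$ rounds and then corrected with $n$ stored updates.

The convergence theorem in [1] requires a penalty $\alpha$ at least of the order of the smoothness constant $L$. Without staleness, consensus ADMM converges on convex problems for every penalty, and $\alpha=\sqrt{\mu L}$ gives a $\sqrt\kappa$ rate [15]. We ask which compensation rules preserve these two properties.

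- **Clients refresh at different times.** Only exact replay of the missed updates works, and it attains the best order of rate available to any rule (Theorems 1, 3 and 4).
- **Clients refresh together.** Scaling the latest update can work, but the multiplier must be exactly proportional to $R$. The multiplier $1+\beta R$ fails for every $\beta\ge0$ (Theorems 1 and 5).
- **Absent clients do not train.** For integer $N/M\ge4$, no positive multiplier works (Theorem 2). A method that solves the local problem at the average of the missed models does (Theorem 6).

The lower bounds have a common cause. On nearly degenerate problems, the primal and dual errors form a slow oscillator. Inexact compensation makes its frequency depend on the schedule, and alternating between two schedules then adds energy to it.

## 2. Related Methods

- **FedPD, FedDyn and A-FedPD** [2–4] are the primal-dual methods on which FedCVC builds. Their analyses use full or independently sampled participation. Sun and Tao [5] revisit A-FedPD and give a counterexample with one active client. Multiplying a primal update by the silence appears in [6].
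- **Asynchronous splitting** converges under independent random activation [7]. Results for deterministic schedules use a large penalty [8], small or diminishing steps [9], or step lengths computed from the iterates [10]. These are sufficient conditions. We identify the fixed weights that can work without restricting the penalty.
- **ADMM variants.** Several primal passes per dual update is a classical variation [11], and we claim no priority for the fixed-period case of Theorem 5. The three-block counterexample [12] concerns a single iteration, whereas ours exclude whole families of rules.
- **Tools.** The slow spiral of Douglas–Rachford on two nearly parallel lines is well known [13]. So are first-order averaging and the instability caused by switching between two oscillators [14]. The energy accounting in Sec. 5 is in the spirit of passivity arguments for delays [16]. Theorem 6 uses the Douglas–Rachford server step of FedDR [17].

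## 3. Preliminaries

### 3.1. Compensation Rules

We minimize $\frac1N\sum_i f_i$, where each $f_i$ is $\mu$-strongly convex and $L$-smooth. Let $\kappa=L/\mu$, let $w^*$ be the minimizer, and put $\lambda_i^*=\nabla f_i(w^*)$. A bar denotes the mean over all clients. Duals start at zero. A client that trains in round $t$ computes

$$x_i^t=\arg\min_x\Big\{f_i(x)-\langle\lambda_i^t,x\rangle+\frac\alpha2\|x-w^t\|^2\Big\},\qquad u_i^t=w^t-x_i^t. \tag{1}$$

A *schedule* lists the sets $C^t$ of clients that update their duals, with $C^{-1}=[N]$. The *silence* $R_i^t$ is $t$ minus the last earlier round whose set contains $i$. A schedule is *$m$-bounded* if all silences are at most $m$. It is *synchronous* if every $C^t$ is $\emptyset$ or $[N]$.

**Lazy scheme.** All clients train in every round. With $R=R_i^t$,

$$\lambda_i^{t+1}=\lambda_i^t+\alpha\sum_{k=0}^{R-1}c_{R,k}\,u_i^{t-k}\quad(i\in C^t),\qquad w^{t+1}=\bar x^t-\frac{\bar\lambda^{t+1}}\alpha. \tag{2}$$

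A *rule* is an array of real weights $c_{R,k}$, $0\le k<R\le m$, whose totals $\gamma_R=\sum_kc_{R,k}$ are positive. The $m\sim n$ operation has $c_{R,k}=\mathbf 1\{k\le n\}$. *Virtual compensation* puts all the weight on $k=0$. *Replay* has $c_{R,k}=c$ for all $R$ and $k$.

**Partial participation.** Only the $M$ clients in $C^t$ train, and

$$\lambda_i^{t+1}=\lambda_i^t+\alpha\gamma_{R}\,u_i^t\quad(i\in C^t),\qquad w^{t+1}=\frac1M\sum_{i\in C^t}x_i^t-\frac{\bar\lambda^{t+1}}\alpha. \tag{3}$$

FedCVC has $\gamma_R=1+\beta R$, and FedDyn has $\gamma_R=1$. In both (2) and (3), duals outside $C^t$ do not change.

The error is $\xi^t=\big(w^t-w^*,((\lambda_i^t-\lambda_i^*)/\alpha)_i\big)$. A run *diverges* if $\limsup_t\|\xi^t\|^{1/t}>1$. Since $\lambda_i^t=\nabla f_i(x_i^t)-\alpha u_i^t$, the primal iterates are then unbounded too. For a rule and a class of schedules, the best guaranteed rate is

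$$\rho^*(\kappa)=\inf_{\alpha>0}\ \sup\ \limsup_{t\to\infty}\|\xi^t\|^{1/t}.$$

The supremum ranges over losses, schedules and $w^0$, and for (2) also over $N$.

### 3.2. Normalization

In the proofs we divide losses and duals by $\alpha$, translate $w^*$ to zero, and subtract from each loss its tangent plane at $w^*$. Because $\bar\lambda^*=0$, the iterations keep their form. Thus $\alpha=1$, every $f_i$ has minimum value $0$ at $0$, and $\xi=(w,\lambda)$. The initial dual can now be any tuple with mean zero. Squared norms and inner products of tuples are averaged over clients, and $v^\perp=v-\bar v$.

For a quadratic with Hessian $H_i$, Eq. (1) reads

$$x_i=J_i(w+\lambda_i),\qquad J_i=(I+H_i)^{-1}.$$

We also use this formula for arbitrary symmetric $0\preceq J_i\preceq I$. The next lemma justifies doing so.

**Lemma 1.** *The pairs $(X,v)$ of a square matrix and a vector with $\limsup_n\|X^nv\|^{1/n}>1$ form an open set.*

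*Proof.* Choose $r>1$ below the limit superior and different from the modulus of every eigenvalue. The spectral projector for the eigenvalues of modulus above $r$ does not annihilate $v$. This projector is continuous near $X$. □

Suppose a run with a periodic schedule diverges. By Lemma 1, it still diverges when each $J_i$ is replaced by $(1-2\varepsilon)J_i+\varepsilon I$ for small $\varepsilon>0$. These matrices come from strongly convex quadratics. Divergence then also survives small changes in the rule, and the replacement of (1) by sufficiently many gradient steps of a fixed size at most $1/(L+\alpha)$.

## 4. Lower Bounds

We begin with two lemmas that reduce divergence to a scalar computation. We apply them to both schemes and then derive bounds on the rate.

### 4.1. Resonance between Two Schedules

Fix reals $d_i$ with $\bar d=0$. Let $J_i$ be the orthogonal projection of $\mathbb R^2$ onto the line of slope $\vartheta d_i$, so that

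$$J_i=\begin{pmatrix}1&\vartheta d_i\\ \vartheta d_i&0\end{pmatrix}+O(\vartheta^2). \tag{4}$$

At $\vartheta=0$, every schedule fixes every point of

$$\mathcal S=\{w=(a,0),\ \lambda_i=(0,b_i):\ \bar b=0\}.$$

On $\mathcal S$ we track $a$ and $y=\frac1N\sum_id_ib_i$. The quotient by $\mathcal S$ has the following coordinates: the first components of the $\lambda_i$, and the second components of $w$ and $\bar\lambda$.

A *block* is a finite piece of a schedule. In (2) its last set must be $[N]$, and in (3) it must activate each client exactly once. When blocks are concatenated, each acts on $\xi$ by a matrix that depends only on the block and its predecessor, if any. Write $A(\vartheta)$ for the matrix of a block preceded by itself.

A block is *regular* if the map induced by $A(0)$ on the quotient has bounded powers and no eigenvalue $1$. Then $A(0)$ is similar to the direct sum of that map and the identity on $\mathcal S$. In particular, it has bounded powers and its fixed space is $\mathcal S$.

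The *pinned run* of a block repeats it in dimension one, with (1) replaced by $x_i^t\equiv d_i$. The *speed* of a regular block is

$$\nu=-\lim_{t\to\infty}\frac1{tN}\sum_id_i\lambda_i^t .$$

The pinned run is an affine iteration whose linear part has bounded powers. Hence the limit exists and does not depend on the initial state.

**Lemma 2.** *Let a regular block have length $P$ and speed $\nu$. If $\vartheta\downarrow0$ and $nP\vartheta\to\tau$, then $A(\vartheta)^n$ stays bounded. Its restriction to $\mathcal S$ converges to a map $\mathcal S\to\mathcal S$ that acts on $(a,y)$ by*

$$X_\nu(\tau)=\exp\left(\tau\begin{pmatrix}0&1\\-\nu&0\end{pmatrix}\right).$$

*Proof.* Write $A(\vartheta)=A_0+\vartheta A_1+O(\vartheta^2)$. In a norm with $\|A_0\|\le1$ we have $\|A(\vartheta)^n\|\le e^{O(n\vartheta)}$.

The state space is $\mathcal S\oplus\operatorname{ran}(I-A_0)$. So there are linear maps $G:\mathcal S\to\mathcal S$ and $Y$ with $A_1=G+(I-A_0)Y$ on $\mathcal S$. On $\mathcal S$ this gives

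$$A(\vartheta)(I+\vartheta Y)=(I+\vartheta Y)(I+\vartheta G)+O(\vartheta^2).$$

Iterating $n=O(1/\vartheta)$ times shows that $A(\vartheta)^n\to e^{\tau G/P}$ on $\mathcal S$.

It remains to identify $G$. For $v=(a,b)\in\mathcal S$, the derivative of $A(\vartheta)^nv$ at $\vartheta=0$ is $\sum_{k<n}A_0^kA_1v=nGv+O(1)$. Thus $Gv$ is the drift per block of the differentiated iteration, and it can be read from any solution of that iteration.

By (4), the first component of the differentiated iteration has local map $x_i=w+\lambda_i+d_ib_i$. One solution has $\lambda_i\equiv-d_ib_i$, $u_i\equiv0$ and $w^{t+1}=w^t+y$. The second component has local map $x_i=ad_i$, so it is $a$ times a pinned run. Therefore $G$ acts as $(a,y)\mapsto P(y,-\nu a)$. □

**Lemma 3.** *Suppose two regular blocks have speeds $\nu_1>\nu_2>0$ for the same $d$.*

*(i) Some periodic concatenation of them diverges on strongly convex quadratics on $\mathbb R^2$.*

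*(ii) Suppose the blocks have equal length. In each epoch, choose one by an independent fair coin and repeat it $n$ times. For every sufficiently large $n$, there are such quadratics with $\limsup_t(\mathbb E\|\xi^t\|^2)^{1/t}>1$.*

*Proof.* Start at $w=(1,0)$, $\lambda=0$. The first block of the run and the first block after a switch have matrices that tend to the identity on $\mathcal S$. They do not affect the limits below.

(i) In each period, repeat block $j=1,2$ for $\lceil\pi/(2\sqrt{\nu_j}P_j\vartheta)\rceil$ times. By Lemma 2, the matrix of a period has a limit point as $\vartheta\downarrow0$. This limit preserves $\mathcal S$ and acts on $(a,y)$ by two quarter turns:

$$(1,0)\mapsto(0,-\sqrt{\nu_1})\mapsto\big(-\sqrt{\nu_1/\nu_2},\,0\big).$$

The limiting orbit grows exponentially. Lemma 1 transfers this to some $\vartheta>0$, and then to strongly convex quadratics.

(ii) Fix $\tau>0$ with $\tau\sqrt{\nu_1}<\pi/2$ and set $\vartheta=\tau/(nP)$. The second moments of $\xi$ at the ends of epochs, split according to the last coin, obey a linear recursion with bounded coefficients. By Lemma 1, it suffices to prove growth for every limit point of this recursion as $n\to\infty$.

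In such a limit, the second moment $\Sigma$ of $(a,y)$ evolves by

$$\mathcal T\Sigma=\tfrac12\big(X_1\Sigma X_1^\top+X_2\Sigma X_2^\top\big),\qquad X_j=X_{\nu_j}(\tau).$$

After one epoch $\Sigma\succ0$, because the vectors $X_j(1,0)^\top$ have distinct slopes $-\sqrt{\nu_j}\tan(\tau\sqrt{\nu_j})$.

Brouwer's theorem, applied to positive semidefinite matrices of trace one, gives $\mathcal T\Sigma_*=r\Sigma_*$. The matrix $\Sigma_*$ is nonsingular because $X_1$ has no real eigenvector. Since $\det X_j=1$, Minkowski's determinant inequality gives $r\ge1$, with equality only if $X_j\Sigma_*X_j^\top=\Sigma_*$ for both $j$. But $X_j$ preserves only the multiples of $\operatorname{diag}(1,\nu_j)$. Hence $r>1$. As $\Sigma$ dominates a positive multiple of $\Sigma_*$, it grows exponentially. □

### 4.2. The Lazy Scheme

**Theorem 1.** *Fix $m\ge2$, a rule for (2), and any $\alpha>0$.*

*(i) If $\gamma_R/R$ is not constant, or some $\gamma_R>2$, then (2) diverges for two strongly convex quadratics on $\mathbb R^2$ under a periodic, synchronous, $m$-bounded schedule.*

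*(ii) If the rule is not replay, the same holds under a periodic $m$-bounded schedule that need not be synchronous.*

*Proof.* (i) When $J_i=I$ we have $u_i=-\lambda_i$, so a refresh multiplies $\lambda_i$ by $1-\gamma_R$. If $\gamma_R>2$, refreshing every $R$ rounds diverges, and Lemma 1 finishes this case.

Now suppose all $\gamma_R\le2$. Take $d=(1,-1)$ and the block of $R$ rounds in which both clients refresh only at the end. At $\vartheta=0$, the first components of the duals are multiplied by $1-\gamma_R$. In the second component, $(w,\bar\lambda)$ is mapped into the line $w=-\bar\lambda$, on which the multiplier is also $1-\gamma_R$. So the block is regular.

Its pinned run from zero has $w\equiv0$ and $u_i\equiv-d_i$, so its speed is $\gamma_R/R$. Lemma 3 applies to two values of $R$ with different speeds.

(ii) By (i), we may assume $\gamma_R=cR$ with $0<c\le2/m\le1$. Let $R$ be the least silence for which some $e_k=c_{R,k}-c$ is nonzero, and let $j$ be the least such $k$. Since $\sum_ke_k=0$, we have $j\le R-2$. Put $s=R-2-j$.

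Consider two blocks of length $P=R+n$. In both, client 2 first refreshes in round $R-1$, and both clients refresh in each of the last $n$ rounds. In block I, client 1 refreshes in every round. In block II, used only when $R\ge3$, it skips round $s$. By minimality of $R$, all weights used by client 1 equal $c$.

In a pinned run with $d=(1,-1)$, the increments over one block are

$$\Delta\lambda_1=c\sum_{t<P}(w^t-1),\qquad \Delta\lambda_2=c\sum_{t<P}(w^t+1)+\mathcal E,\qquad \mathcal E=\sum_{k<R}e_kw^{R-1-k}. \tag{5}$$

We first evaluate $\mathcal E$ from the zero state. In block I, the relation $w^t=-\bar\lambda^t$ gives

$$w^t=1-(1-c/2)^t\qquad(0\le t\le R-1).$$

If $R=2$, then $\mathcal E_{\rm I}=e_0c/2\ne0$. If $R\ge3$, the two blocks agree through $w^s$, and $w^{s+1}$ is smaller in block II by $\frac c2(1-c/2)^s$. All later values have coefficient zero in $\mathcal E$. Therefore

$$\mathcal E_{\rm I}-\mathcal E_{\rm II}=e_j\,\frac c2\,(1-c/2)^s\ne0 .$$

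In either case, choose a block with $\mathcal E\ne0$.

The quotient map of the last $n$ rounds tends to zero, so this block is regular for large $n$. In its pinned run, those rounds multiply $w$ by $(1-c)^n$. The periodic value of $w=-\bar\lambda$ at the start of the block therefore tends to zero, and the corresponding value $\mathcal E_n$ in (5) tends to $\mathcal E$. The speed of the block is

$$\nu=c+\frac{\mathcal E_n}{2(R+n)}.$$

For large $n$ this is positive and different from $c$, the speed of the one-round block. Lemma 3 completes the proof. □

### 4.3. Partial Participation

Here the two blocks have identical silences, so the multiplier cannot distinguish them.

**Theorem 2.** *Let $q=N/M\ge4$ be an integer, and let the multipliers in (3) be arbitrary with $\gamma_q>0$. Split the clients into $q$ cohorts of size $M$, and consider the cycles*

$$(1,2,3,4,\dots,q)\qquad\text{and}\qquad(1,3,2,4,\dots,q).$$

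*For every $\alpha>0$, some periodic concatenation of these cycles makes (3) diverge on strongly convex quadratics on $\mathbb R^2$. All its silences are at most $q+1$. If $\gamma_q\le2$, the conclusion of Lemma 3(ii) for random switching also holds.*

*Proof.* Give the members of each cohort the same loss, which reduces the problem to $M=1$ and $N=q$. If $\gamma_q>2$, take $J_i=I$ and repeat the first cycle. The last client's dual is multiplied by $1-\gamma_q$ in every cycle, so the run diverges.

Assume $\gamma_q\le2$. Put $p=\gamma_q/q\le1/2$ and $d=(1,-1,0,\dots,0)$. At $\vartheta=0$, a cycle multiplies the first components of the duals by $1-\gamma_q$. In the second component, it maps $(w,\bar\lambda)$ into the line $w=-\bar\lambda$, on which the multiplier is $(1-p)^q$. Both cycles are therefore regular.

In the pinned run, let $D_t$ and $u_t$ be the values of $d_i$ and $u_i^t$ for the active client. Eq. (3) gives $u_t=D_{t-1}-D_t-\bar\lambda^t$ and $\bar\lambda^{t+1}=\bar\lambda^t+pu_t$. Hence

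$$u_t=(1-p)u_{t-1}-(D_t-2D_{t-1}+D_{t-2}).$$

This recursion converges to its periodic solution $u_t=-\sum_{k\ge0}h_kD_{t-k}$, where

$$h_0=1,\qquad h_1=-(1+p),\qquad h_k=p^2(1-p)^{k-2}\quad(k\ge2).$$

Let $\tilde h_l$ be the sum of $h_k$ over $k\equiv l\pmod q$. Then $\tilde h_0\ge1$, $\sum_l\tilde h_l=0$, and $0<\tilde h_l\le p$ for $2\le l\le q-1$.

If client 2 comes $j$ rounds after client 1, the speed is

$$\nu_j=-\frac pq\sum_{t=0}^{q-1}D_tu_t=\frac pq\big(2\tilde h_0-\tilde h_j-\tilde h_{q-j}\big).$$

Consequently,

$$\nu_1\overset{(a)}>\frac{3p}q\tilde h_0>\frac{2p}q\tilde h_0\overset{(b)}>\nu_2\ge\frac pq(2-2p)>0,$$

where (a) uses $-\tilde h_1-\tilde h_{q-1}=\tilde h_0+\sum_{l=2}^{q-2}\tilde h_l$, and (b) uses $q-2\ge2$. Lemma 3 now applies. A switch moves two clients by one position, so no silence exceeds $q+1$. □

### 4.4. The Cost of Avoiding Divergence

**Theorem 3.** *(i) Under the hypotheses of Theorem 1(i), of Theorem 1(ii), or of Theorem 2 with $\gamma_q<2q$, the corresponding class of schedules satisfies*

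$$\rho^*(\kappa)\ge1-C/\kappa .$$

*The constant $C$ depends only on the rule and on $m$ or $q$. For FedCVC, one constant serves all $\beta\in[0,1]$.*

*(ii) For every rule in (2) and every $\kappa\ge4m$, synchronous $m$-bounded schedules force $\rho^*(\kappa)\ge1-2/\sqrt{m\kappa}$.*

*Proof.* In this proof $\mu$, $L$ and $\alpha$ have their original scale. Consider scalar quadratics with common curvature $h$, and let $J_h=\alpha/(\alpha+h)$. Under (2) with synchronous period $R$,

$$w+\bar\lambda/\alpha\ \text{ is multiplied by }J_h\text{ per round},\qquad \lambda^\perp-\lambda^*\ \text{ by }1-\gamma_RJ_h\text{ per period}, \tag{6}$$

where we have placed $w^*$ at zero.

(i) The divergent instance has Hessian eigenvalues in $[\alpha/Q,Q\alpha]$ for some $Q$ independent of $\alpha$. It is admissible whenever $Q\mu\le\alpha\le L/Q$. For every other penalty, either $1-J_\mu<Q/\kappa$ or $J_L<Q/\kappa$. For the lazy scheme, (6) with $R=1$ proves the claim.

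For (3), repeat one cycle on scalar quadratics with common $J$, and let $A(J)$ be its matrix. At $J_0\in\{0,1\}$, the eigenvalue $1$ is present and semisimple. Indeed, the quotient multipliers $1-\gamma_q$, $0$ and $(1-\gamma_q/q)^q$ all differ from $1$.

The spectral projector $\Pi(J)$ for the eigenvalues near $1$ is smooth, and $(A(J)-I)\Pi(J)=O(|J-J_0|)$. So these eigenvalues are $1+O(|J-J_0|)$. Start from a nonzero vector in the corresponding component of $\mathcal S$. By continuity, $\Pi(J)$ does not annihilate its image after the first cycle. This proves the claim for large $\kappa$, and enlarging $C$ covers the remaining values.

Both $Q$, by Lemma 1, and the perturbation constants are locally uniform in the rule. Compactness gives uniformity in $\beta\in[0,1]$.

(ii) Suppose a penalty guarantees the rate $1-\delta$ with $\delta>0$. Taking $R=m$ and $h=\mu$ in (6) gives $\alpha+\mu\le\mu/\delta$ and $\gamma_mJ_\mu\le2$. Taking $h=L$ then gives

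$$\tfrac12\min\{1,m\delta\}\le1-(1-\delta)^m\le\gamma_mJ_L\le\frac{2(\alpha+\mu)}{\alpha+L}\le\frac2{\delta\kappa}.$$

Thus $\delta\le\max\{4/\kappa,\,2/\sqrt{m\kappa}\}=2/\sqrt{m\kappa}$. □

## 5. Optimization

We now prove convergence for rules that satisfy the necessary conditions. Two lemmas supply an energy identity and a bound for stale averages. Three convergence theorems and a comparison follow.

### 5.1. Key Lemmas

**Lemma 4.** *In the normalized scheme (2), let $g_i^t=\nabla f_i(x_i^t)$ and $z^t=w^t+\bar\lambda^t$. Then $u_i^t=g_i^t-\lambda_i^t$, $z^{t+1}=\bar x^t=z^t-\bar g^t$, and*

$$\|x^t\|^2+\|g^t\|^2+2\langle g^t,x^t\rangle=\|z^t\|^2+\|(\lambda^t)^\perp\|^2. \tag{7}$$

*Proof.* Optimality in (1) gives $x_i^t+g_i^t=w^t+\lambda_i^t=z^t+(\lambda_i^t-\bar\lambda^t)$. Average this relation and its squared norm over the clients, and use the server update. □

**Lemma 5.** *Let $0<c\le1/m$, $0<\delta\le c/4$ and $r=1+\delta$. Partition time into intervals $I=[s,s+R)$ with $R\le m$. Suppose $a_t,h_t\ge0$, the sequence $a_t$ is constant on each interval, and*

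$$a_{s+R}\le(1-cR)a_s+c\sum_{t\in I}h_t .$$

*Then, for every $T$,*

$$\sum_{t<T}r^ta_t\le\frac{2a_0}c+\Big(1+\frac{4\delta}c\Big)\sum_{t<T}r^th_t .$$

*Proof.* Truncate the last interval at $T$ and replace $a_T$ by zero, which preserves the hypothesis. Since $r^{-R}\ge1-\delta R$,

$$r^{s+R}a_{s+R}-r^sa_s\le-(c-\delta)\sum_{t\in I}r^ta_t+cr^m\sum_{t\in I}r^th_t .$$

Sum over the intervals and divide by $c-\delta$. Finally, $r^m\le e^{\delta/c}$ gives $cr^m/(c-\delta)\le(1-\delta/c)^{-2}\le1+4\delta/c$. □

### 5.2. Exact Replay

**Theorem 4.** *Use replay in (2) with $0<c\le1/m$. For every $m$-bounded schedule and every $\alpha>0$,*

$$\|\bar x^{T-1}-w^*\|^2\le(1+\delta)^{-T}\Big(\|w^0-w^*\|^2+\frac{2\|\lambda^*\|^2}{c\alpha^2}\Big),\qquad \delta=\min\Big\{\frac\mu\alpha,\frac c8,\frac{c\alpha}{8L}\Big\},$$

*and $\|\xi^T\|^2=O((1+\delta)^{-T})$. For $c=1/m$ and $\kappa\ge8m$, it follows that $\rho^*(\kappa)\le1-1/(9\sqrt{m\kappa})$.*

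*Proof.* Normalize. Strong convexity and cocoercivity give $2\langle g,x\rangle\ge\mu\|x\|^2+\|g\|^2/L$. Hence (7) implies

$$(1+\mu)\|z^{t+1}\|^2+(1+1/L)\|g^t\|^2\le\|z^t\|^2+\|\lambda^t\|^2. \tag{8}$$

A refresh at the end of an interval $I$ of length $R$ produces the convex combination $(1-cR)\lambda_i+c\sum_{t\in I}g_i^t$. By Jensen's inequality, Lemma 5 applies to each client with $a_t=\|\lambda_i^t\|^2$ and $h_t=\|g_i^t\|^2$.

Put $r=1+\delta$ and $G_T=\sum_{t<T}r^t\|g^t\|^2$. Then

$$r^T\|z^T\|^2+\Big(1+\frac1L\Big)G_T\overset{(a)}\le\|z^0\|^2+\sum_{t<T}r^t\|\lambda^t\|^2\overset{(b)}\le\|z^0\|^2+\frac2c\|\lambda^0\|^2+\Big(1+\frac1{2L}\Big)G_T,$$

where (a) sums (8) with weights $r^t$, and (b) is Lemma 5. This proves the displayed bound. It also bounds $G_T$, and hence $\sum_tr^t\|\lambda^t\|^2$, uniformly in $T$. The claim about $\xi^T$ follows.

For the last assertion, take $\alpha=\sqrt{8m\mu L}$. Then $\delta=1/\sqrt{8m\kappa}$ and $(1+\delta)^{-1/2}\le1-\delta/3$. □

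### 5.3. Virtual Compensation with Synchronous Refreshes

**Theorem 5.** *Let the schedule in (2) be synchronous and $m$-bounded, and let $0<c\le1/m$. Suppose that every silence $R$ occurring at a refresh satisfies*

$$c_{R,0}\ge\dots\ge c_{R,R-1}\ge0,\qquad\gamma_R=cR .$$

*Then, for every $\alpha>0$, $\|\xi^t\|^2=O((1-\delta)^t)$ with*

$$\delta=\min\Big\{\frac\mu{2\alpha},\frac1{2m^2},\frac{c\alpha}{L+\alpha}\Big\}.$$

*For $c=1/m$, $\kappa\ge m^3$ and $\alpha=\sqrt{m\mu L}$, this gives $\delta=1/(2\sqrt{m\kappa})$.*

*Proof.* Normalize and put $F(x)=\frac1N\sum_if_i(x_i)$. On an interval $I=[s,s+R)$ between refreshes, $b=\lambda^\perp$ is constant. The tuple $x^t$ minimizes

$$2F(x)+\|b-x^\perp\|^2+\|\bar x-z^t\|^2 .$$

The last term vanishes at $x=x^{t-1}$, and $(g^t)^\perp=b-(x^t)^\perp$. Therefore $E_t=2F(x^t)+\|(g^t)^\perp\|^2$ is nonincreasing on $I$.

Substituting $\langle g,x\rangle\ge F(x)+\frac\mu2\|x\|^2$ into (7) gives

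$$(1+\mu)\|z^{t+1}\|^2+\|z^{t+1}-z^t\|^2+E_t\le\|z^t\|^2+\|b\|^2. \tag{9}$$

Let $B=1+1/L$. Smoothness gives $2F(x^t)\ge\|g^t\|^2/L$, so $E_t\ge B\|(g^t)^\perp\|^2$. The refreshed value $b^+$ therefore satisfies

$$B\|b^+\|^2-B(1-cR)\|b\|^2\overset{(a)}\le\sum_kc_{R,k}E_{s+R-1-k}\overset{(b)}\le c\sum_{t\in I}E_t,$$

where (a) is Jensen's inequality. Step (b) is Chebyshev's sum inequality, since the weights are nondecreasing in time and $E_t$ is nonincreasing.

Define $V=\|z\|^2+(B/c)\|b\|^2$. Summing (9) over $I$ yields

$$V^{s+R}-V^s\le-\frac RL\|b\|^2-\sum_{t\in I}\big(\mu\|z^{t+1}\|^2+\|z^{t+1}-z^t\|^2\big).$$

By Cauchy–Schwarz,

$$R\|z^s\|^2\le2\sum_{t\in I}\|z^{t+1}\|^2+2R^2\sum_{t\in I}\|z^{t+1}-z^t\|^2 .$$

Hence $V^{s+R}\le(1-\delta R)V^s\le(1-\delta)^RV^s$. Eq. (9) extends this rate to $z^t$ and $\bar g^t$ inside the intervals.

Finally, a refresh multiplies $\bar\lambda$ by $1-cR\le(1-c)^R$ and adds a bounded combination of the recent $\bar g^t$. Since $1-c<\sqrt{1-\delta}$, the mean dual decays at the same rate. □

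### 5.4. Averaging the Missed Models

An absent client cannot replay updates that it never computed. For a quadratic loss and fixed client state, however, their sum equals $R$ times the update at the average of the missed models. The following method uses this observation for general losses.

Client $i$ stores a vector $v_i$, initially $w^0$, and the server model is $w^t=\bar v^t$. The server broadcasts the running sum $W^t=\sum_{s=0}^tw^s$, with $W^{-1}=0$. An active client with silence $R$ uses the last sum it received to compute

$$\hat w=\frac{W^t-W^{t-R}}R,\qquad x=\operatorname{prox}_{f_i/\alpha}(2\hat w-v_i),\qquad v_i\leftarrow v_i-2cR(\hat w-x). \tag{10}$$

It uploads the change in $v_i$. Each visit thus costs one local solve and one vector in each direction, as in (3). The client stores one additional vector.

**Theorem 6.** *Let $0<c\le1/m$ and $\alpha>0$, and put*

$$\ell=\max\Big\{\frac{|L-\alpha|}{L+\alpha},\frac{|\alpha-\mu|}{\alpha+\mu}\Big\},\qquad\delta=\frac{c(1-\ell^2)}4,\qquad v_i^*=w^*-\frac{\lambda_i^*}\alpha .$$

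*Under every $m$-bounded participation schedule, (10) satisfies*

$$\|w^t-w^*\|^2\le\frac{2(1+\delta)^{-t}}{c(1-\ell^2)^2}\,\|v^0-v^*\|^2 .$$

*For $c=1/m$ and $\alpha=\sqrt{\mu L}$, we have $\delta\ge1/(4m\sqrt\kappa)$.*

*Proof.* Normalize, so that $v^*=0$. For a $\mu$-strongly convex, $L$-smooth function, the reflection $\mathcal R_i=2\operatorname{prox}_{f_i/\alpha}-I$ is $\ell$-Lipschitz [15, Theorem 1]. Here it also fixes zero.

Eq. (10) says $v_i^+=(1-cR)v_i+cR\,\mathcal R_i(2\hat w-v_i)$. Let $I$ be the $R$ rounds averaged in $\hat w$, during which $v_i$ is constant. Two applications of Jensen's inequality give

$$\|v_i^+\|^2\le(1-cR)\|v_i\|^2+c\,\ell^2\sum_{t\in I}\|2\bar v^t-v_i^t\|^2 .$$

Apply Lemma 5 to each client and average, using $\|2\bar v-v\|=\|v\|$. For $U_T=\sum_{t<T}(1+\delta)^t\|v^t\|^2$ we obtain

$$U_T\le\frac2c\|v^0\|^2+(2-\ell^2)\ell^2\,U_T .$$

Since $1-(2-\ell^2)\ell^2=(1-\ell^2)^2$ and $\|w^t\|\le\|v^t\|$, the bound follows. For the stated penalty, $1-\ell^2=4\sqrt\k appa/(1+\sqrt\kappa)^2\ge1/\sqrt\kappa$. □

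Pausing the server until every client has reported gives the same order of rate. Method (10) achieves it without pausing, using coefficients that depend only on each client's own silence.

### 5.5. Discussion of Convergence Rates

Tab. 1 collects the results. Among rules for (2) with all $\gamma_R\le1$, Theorems 1 and 4 give an exact characterization: a rule converges on every smooth strongly convex problem, for every penalty and every $m$-bounded schedule, if and only if it is replay.

| Scheme | Schedules | Compensation | Always converges? | Best gap $1-\rho^*$ |
|---|---|---|---|---|
| (2) | $m$-bounded | fixed rule other than replay | × | $O(1/\kappa)$ |
| (2) | $m$-bounded | replay, $c=1/m$ | ✓ | $\Theta(1/\sqrt{m\kappa})$ |
| (2) | synchronous, $m$-bounded | fixed rule, $\gamma_R/R$ not constant | × | $O(1/\kappa)$ |
| (2) | synchronous, $m$-bounded | virtual, $\gamma_R=R/m$ | ✓ | $\Theta(1/\sqrt{m\kappa})$ |
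| (3), integer $q\ge4$ | $(q+1)$-bounded | FedCVC, $\beta\in[0,1]$ | × | $O(1/\kappa)$ |
| (10) | $m$-bounded | averaged models, $c=1/m$ | ✓ | $\Omega(1/(m\sqrt\kappa))$ |

Table 1. Worst-case rates for $m\ge2$ and $\kappa\ge8m^3$, with exact local solves. Constants in $O(1/\kappa)$ depend on the rule and on $m$ or $q$. For (10), the rate is that of $w^t$.

For the fixed-period $m\sim n$ experiment with exact solves, Theorem 5 gives convergence when $n=0$. The first case in the proof of Theorem 1 gives divergent instances when $n\ge2$. We leave $n=1$ open, as well as replay with $1/m<c\le2/m$.

The schedules in Theorem 2 are correlated across rounds, so that theorem does not contradict the large-penalty guarantee stated in [1] for independent uniform sampling. It shows that no silence multiplier frees the method from restrictions on the penalty once the order of participation may change, even if every client still reports once per cycle.
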